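# Small subproblems and large cardinals in generalized monotropic programming

Claude

*Autonomous unpublished manuscript*

**Keywords:** Monotropic programming; Fenchel duality; Closed epigraph condition; Infinite sums of convex functions; Strongly compact cardinals; Weakly compact cardinals

## Abstract

We study generalized monotropic programs with an arbitrary index set, nonnegative closed convex costs, and variables in separable Fréchet spaces. Burachik and Majeed proved strong duality when a sum of conjugate epigraphs is weak\* closed. We determine how far this constraint qualification can be localized. For an uncountable cardinal $\kappa$, it always suffices to verify it on the subproblems with fewer than $\kappa$ summands if and only if $\kappa$ is $\omega_1$-strongly compact. For every other uncountable $\kappa$ we construct a problem with scalar variables, a subspace constraint and piecewise linear costs whose duality gap is one, although all these subproblems satisfy the qualification. Hence weak\* closedness cannot be weakened to sequential closedness, and in the absence of measurable cardinals no bound on the size of the subproblems suffices. Examples with exactly $\kappa$ variables exist for every uncountable $\kappa$ below the first weakly inaccessible cardinal. Under the generalized continuum hypothesis, they exist for an uncountable $\kappa$ below the first measurable cardinal precisely when $\kappa$ is not weakly compact.

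## 1. Introduction

Monotropic programming, which goes back to Rockafellar [1], deals with finite separable convex sums restricted to a subspace. Bertsekas [2] and Boţ and Csetnek [3] allowed vector variables. Burachik and Majeed [4] allowed, in addition, a cone constraint and an index set of any cardinality. We study their generalized monotropic programming (GMP) problem in the following setting.

Let $I$ be a set. For each $i\in I$, let $X_i$ be a real separable Fréchet space and let $f_i:X_i\to[0,+\infty]$ be proper, closed and convex. Let $K$ be a closed convex cone in $X:=\prod_{i\in I}X_i$. The problem is

$$
\begin{aligned}&\min\ f(x):=\sum_{i\in I}f_i(x_i)\\&\text{subject to }x\in K,\end{aligned}\tag{P}
$$

where the sum is the supremum of its finite partial sums (cf. [5]). We assume that $K\cap\operatorname{dom}f\ne\emptyset$. Throughout the paper, *problem* means a problem (P) satisfying all these assumptions.

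The problem has *zero duality gap* if its value equals that of its Fenchel dual. *Strong duality* means that the dual value is also attained. By [4, Theorem 3.5 and Corollary 3.1(2)], strong duality holds if

$$
C:=\operatorname{epi}\delta_K^*+\operatorname{epi}f^*\quad\text{is weak* closed.}\tag{1}
$$

For nonnegative costs, $\operatorname{epi}f^*$ coincides with the infinite sum of epigraphs used in [4]. We call a problem *qualified* if it satisfies (1).

If $I$ is countable, then $X$ is a separable Fréchet space, and the Krein–Šmulian theorem [6, IV.6.4] shows that it is enough to test (1) on sequences. For general $I$, condition (1) involves nets of unrestricted size. Yet every multiplier has finite support, and only countably many summands are nonzero at a point of $\operatorname{dom}f$. One may therefore expect that (1) can be verified on countable subproblems, or at least on subproblems of some fixed size.

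The later literature offers several other duality criteria. Borwein, Burachik and Yao [7] characterize zero duality gap, stable under linear perturbations, for finite sums. Ghate [8] treats countably many variables. Luc and Volle [9] give necessary and sufficient conditions for strong duality with infinite sums, and study truncation. Dinh, Goberna, López and Volle [10] study the reduction of infinite convex programs to finite subproblems. Hantoute, Kruger and López [11, Lemma 3.1] reduce an arbitrary constraint system on a separable Banach space to a countable one. We know of no earlier result that determines how large the subproblems must be in order to certify duality in an arbitrary product.

Our purpose is to find this size. In Theorem 3.3 we prove that each of the following statements about an uncountable cardinal $\kappa$ holds for all problems if and only if $\kappa$ is $\omega_1$-strongly compact.

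- In (1), it suffices that $C$ contain the closure of each of its subsets of cardinality less than $\kappa$.
- There is no duality gap if all subproblems with fewer than $\kappa$ summands are qualified.
- Some subproblem with fewer than $\kappa$ summands has the same value as (P).

For any other uncountable $\kappa$, a single problem refutes all three. It has $X_i=\mathbb R$, a closed subspace $K$, and costs that can be chosen piecewise linear or smooth. Its primal value is $1$, its dual value is $0$, and both are attained.

An $\omega_1$-strongly compact cardinal is at least as large as the first measurable cardinal. Thus the usual axioms ZFC refute the three statements for $\kappa=\aleph_1$, $\aleph_\omega$, $(2^{\aleph_0})^+$, and so on. If ZFC is consistent, it cannot prove that they hold for any $\kappa$.

In Theorem 3.4 we construct examples with exactly $\kappa$ variables, so that every subproblem of smaller cardinality is qualified. The theorem covers, among others, $\kappa=2^{\aleph_0}$ and every uncountable $\kappa$ below the first weakly inaccessible cardinal. Corollary 3.1 shows that, under the generalized continuum hypothesis (GCH) and below the first measurable cardinal, the uncountable sizes with no such example are exactly the weakly compact cardinals.

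The set-theoretic tools have a long history. The $\omega_1$-strongly compact cardinals are due to Bagaria and Magidor [12,13], who characterized them through abelian groups and products of Lindelöf spaces; see also Usuba [14]. Theorem 3.1 uses the standard compactness arguments for these cardinals and for weakly compact ones. Measurable cardinals were linked to positive functionals and convex cones by Mackey [15] and Choquet [16], and Lemma 2.2 is a form of Mackey's observation. The Appendix adapts arguments of Ulam [17], in parallel with results of Mycielski [18] and Mrówka [19] on powers of $\mathbb N$. Example 3.1 is modeled on a construction of Kakutani and Klee [20]. The new step consists of Lemma 3.2 and Theorem 3.2, which turn a failure of compactness into a duality gap while keeping *every* small subproblem qualified.

Section 2 contains definitions and known facts. In Section 3 we introduce subproblems, prove the positive result, construct the counterexamples and derive the thresholds. Section 4 gives our conclusions, and the Appendix contains the combinatorial lemmas needed for Theorem 3.4.

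## 2. Preliminaries

Dual spaces carry the weak\* topology, and $\overline A$ denotes the weak\* closure of a subset $A$ of a dual space. We write $\delta_K$ for the indicator function of $K$, $g^*$ for the conjugate of $g$, $K^\circ$ for the polar cone, and $K^*:=-K^\circ$. We put $\mathbb N:=\{0,1,2,\dots\}$ and $\mathfrak c:=2^{\aleph_0}$. An ordinal is identified with the set of smaller ordinals.

**Lemma 2.1** ([21, Theorem 2.3.10], [22, Theorem 2.8.7]). *Let $g,h$ be proper closed convex functions on a separated locally convex space, with $\operatorname{dom}g\cap\operatorname{dom}h\neq\emptyset$. Then*
$$\operatorname{epi}(g+h)^*=\overline{\operatorname{epi}g^*+\operatorname{epi}h^*}.$$
*If $h$ is finite and continuous, the closure can be omitted.*

**Definition 2.1.** Let $\kappa$ be an uncountable cardinal. A subset of a dual space is *$\kappa$-closed* if it contains the closure of each of its subsets of cardinality less than $\kappa$.

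Every $\kappa$-closed set is sequentially closed.

**Definition 2.2.** An ultrafilter is *countably complete* if it is closed under countable intersections.

1. A set, or its cardinality, is *nonmeasurable* if every countably complete ultrafilter on it is principal. Equivalently, its cardinality is smaller than every measurable cardinal.
2. Put $\mathcal P_\kappa(\Lambda):=\{J\subseteq\Lambda:|J|<\kappa\}$. An ultrafilter on $\mathcal P_\kappa(\Lambda)$ is *fine* if it contains $\{J:\lambda\in J\}$ for each $\lambda\in\Lambda$. An uncountable cardinal $\kappa$ is *$\omega_1$-strongly compact* if, for every set $\Lambda$, there is a countably complete fine ultrafilter on $\mathcal P_\kappa(\Lambda)$. See [14, Theorem 1.7] for equivalent definitions.
3. An uncountable cardinal $\kappa$ is *weakly inaccessible* if it is a regular limit cardinal. It is a *strong limit* if $2^\lambda<\kappa$ for all $\lambda<\kappa$. It is *weakly compact* if it is a regular strong limit and every tree of height $\kappa$, with all levels of cardinality less than $\kappa$, has a branch meeting every level.

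**Remark 2.1.** We use the following standard facts (see [23] and [14, Theorem 1.8]).

(i) The cardinal $\mathfrak c$ is nonmeasurable. Hence, if $\mathcal U$ is a countably complete ultrafilter, any map from a member of $\mathcal U$ into a set of cardinality at most $\mathfrak c$ is constant on a member of $\mathcal U$.

(ii) A cardinal smaller than every weakly inaccessible cardinal is nonmeasurable.

(iii) If $\kappa$ is $\omega_1$-strongly compact, there is a measurable cardinal $\le\kappa$. In particular $\kappa>\mathfrak c$. If ZFC is consistent, so is ZFC together with the nonexistence of measurable cardinals.

**Definition 2.3.** A *mean* on a set $\Omega$ is a finitely additive probability $m$ defined on all subsets of $\Omega$. It *integrates* a family $G\subseteq\mathbb N^\Omega$ if
$$\sum_{n\ge1}m(\{g\ge n\})<+\infty\quad\text{for all }g\in G.$$
It has a *point mass* if some singleton has positive measure.

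**Lemma 2.2** (cf. [15]). *If a mean $m$ integrates $\mathbb N^\Omega$, there is a countably complete ultrafilter on $\Omega$ whose members all have positive measure. In particular, $m$ has a point mass if $\Omega$ is nonmeasurable.*

**Proof.** There is no infinite sequence of disjoint sets $A_n$ of positive measure. Otherwise, choose integers $k_n$ with $k_nm(A_n)\ge1$. Then $g:=\sum_nk_n1_{A_n}$ satisfies
$$\sum_{j\ge1}m(\{g\ge j\})\ge\sum_nk_nm(A_n)=+\infty.\tag{2}$$
Hence some set $A$ of positive measure cannot be split into two sets of positive measure, and $\mathcal U:=\{B:m(A\setminus B)=0\}$ is an ultrafilter. Its members have measure at least $m(A)$.

If $\mathcal U$ were not countably complete, it would contain sets $B_1\supseteq B_2\supseteq\cdots$ with empty intersection. The function $g:=\sum_n1_{B_n}\in\mathbb N^\Omega$ would satisfy $m(\{g\ge n\})\ge m(A)$ for all $n$, a contradiction. $\square$

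## 3. Localization results for the GMP problem

### 3.1. The dual problem and the subproblems

The dual $X^*$ consists of the families $v=(v_i)$, $v_i\in X_i^*$, with finite support [6, IV.4.3]. The primal and dual values are
$$p:=\inf_{x\in K}f(x),\qquad d:=\sup_{v\in K^*}-f^*(v),$$
where $f^*(v)=\sum_if_i^*(v_i)$. We have $d\le p<+\infty$. Since $C=(K^\circ\times\mathbb R_+)+\operatorname{epi}f^*$, strong duality is equivalent to $(0,-p)\in C$. By Lemma 2.1, we always have $(0,-p)\in\overline C$.

For $J\subseteq I$, let $x_J$ be the projection of $x$ onto $X_J:=\prod_{i\in J}X_i$, and let $K_J$ be the closure of $\{x_J:x\in K\}$. The *subproblem* indexed by $J$ is
$$
\begin{aligned}&\min\ f_J(y):=\sum_{i\in J}f_i(y_i)\\&\text{subject to }y\in K_J.\end{aligned}\tag{P$_J$}
$$
It satisfies our standing assumptions. Denote its value by $p_J$ and its set (1) by $C_J$.

We identify $X_J^*$ with $\{v\in X^*:\operatorname{supp}v\subseteq J\}$. This subspace is weak\* closed, and the topology it inherits is its own weak\* topology. Thus $\overline{C_J}$ is unambiguous, and Lemma 2.1 gives
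$$\overline{C_J}=\{(v,\alpha)\in X_J^*\times\mathbb R:\ \langle v,y\rangle-f_J(y)\le\alpha\ \text{ for all }y\in K_J\}.\tag{3}$$

**Lemma 3.1.** *Let $\kappa$ be an uncountable cardinal.*

1. *If $J\subseteq J'$, then $C_J\subseteq C_{J'}$ and $p_J\le p_{J'}$.*
2. *The set $C$ is the union of the sets $C_J$ with $J$ countable.*
3. *If $(\mathrm P_J)$ is qualified whenever $|J|<\kappa$, then $C$ is $\kappa$-closed.*

**Proof.** We have $K_J^\circ=K^\circ\cap X_J^*$, the projection maps $K_{J'}$ into $K_J$, and $f_{J'}(y)\ge f_J(y_J)$. The last inequality gives $f_{J'}^*\le f_J^*$ on $X_J^*$. This proves statement 1.

For statement 2, fix $\bar x\in\operatorname{dom}f$. Consider a point $(w,\beta)+(u,\gamma)$ with $w\in K^\circ$, $\beta\ge0$ and $\gamma\ge f^*(u)$. The set
$$J:=\{i:f_i(\bar x_i)>0\}\cup\operatorname{supp}w\cup\operatorname{supp}u$$
is countable. Extending any $y\in X_J$ by the coordinates of $\bar x$ shows that $f_J^*(u)\le f^*(u)$. So the point belongs to $C_J$.

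By statements 1 and 2, each subset of $C$ of cardinality less than $\kappa$ lies in some $C_J$ with $|J|<\kappa$. Statement 3 follows. $\square$

### 3.2. Strong duality from small subproblems

**Theorem 3.1.** *Assume that $\kappa$ is $\omega_1$-strongly compact, or that $\kappa$ is weakly compact and $|I|\le\kappa$. Then*
$$\overline C=\bigcup_{|J|<\kappa}\overline{C_J}.\tag{4}$$
*Consequently, $p=p_J$ for some $J$ with $|J|<\kappa$, and* (P) *is qualified whenever $C$ is $\kappa$-closed.*

**Proof.** We may assume that $|I|\ge\kappa$. The inclusion $\supseteq$ follows from Lemma 3.1. Let $(v,\alpha)$ lie outside the right-hand side of (4). For each $J\supseteq\operatorname{supp}v$ with $|J|<\kappa$, use (3) to choose $x^J\in K_J$ with
$$r_J:=\langle v,x^J\rangle-f_J(x^J)-\alpha>0.$$
We claim that there are $x\in X$ and $r>0$ such that
$$\text{every finite }F\subseteq I\text{ lies in some such }J\text{ with }x^J_F=x_F\text{ and }r_J\ge r.\tag{5}$$

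If $\kappa$ is $\omega_1$-strongly compact, take a countably complete fine ultrafilter $\mathcal U$ on $\mathcal P_\kappa(I)$. Each of the maps $J\mapsto x_i^J$ and $J\mapsto r_J$ is defined on a member of $\mathcal U$, and $|X_i|\le\mathfrak c$. By Remark 2.1(i), these maps take constant values $x_i$ and $r$ on members of $\mathcal U$. Intersecting finitely many of those members gives (5).

If $\kappa$ is weakly compact, identify $I$ with $\kappa$ and use the sets $J=\beta$, where $\operatorname{supp}v\subseteq\beta<\kappa$. Since $\kappa$ is regular and uncountable, $B:=\{\beta:r_\beta\ge r\}$ is unbounded for some $r>0$. The restrictions $x^\beta|_\gamma$, with $\beta\in B$ and $\gamma\le\beta$, form a tree of height $\kappa$ under extension. Its level $\gamma$ has cardinality at most $\mathfrak c^{|\gamma|}<\kappa$. The union $x$ of a branch meeting every level satisfies (5).

By (5), $x_F\in K_F$ for every finite $F$. Every basic neighborhood of $x$ therefore meets $K$, so $x\in K$. For finite $F\supseteq\operatorname{supp}v$, (5) also gives $\langle v,x\rangle-f_F(x_F)\ge\alpha+r$. Hence $\langle v,x\rangle-f(x)\ge\alpha+r$, and $(v,\alpha)\notin\overline C$. This proves (4).

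Applying (4) to $(0,-p)$ gives a set $J$ with $|J|<\kappa$ and $p_J\ge p$, hence $p_J=p$. Finally, $|X_i^*|\le\mathfrak c$, so $|C_J|\le\max\{|J|,\mathfrak c\}<\kappa$ whenever $|J|<\kappa$. If $C$ is $\kappa$-closed, (4) yields $\overline C\subseteq C$. $\square$

### 3.3. Covering problems

Fix a convex function $\ell:\mathbb R\to[0,+\infty)$ that vanishes exactly on $[0,+\infty)$ and satisfies $\ell(-1)=1$. Such a function is continuous and nonincreasing. One may take $\ell(s)=\max\{-s,0\}$, or choose $\ell$ smooth.

Let $T$ be a set, $E$ a family of nonempty finite subsets of $T$, and $c:E\to\mathbb N$. Let $I$ be the disjoint union of $T$, $E$ and one more index $o$. The *covering problem* with data $(T,E,c)$ has $X_i=\mathbb R$ and
$$
K:=\Big\{x\in\mathbb R^I:\ x_e=\sum_{\tau\in e}x_\tau-c(e)x_o\ \text{ for all }e\in E\Big\},
$$
$$
f_o(s):=\ell(s-1),\qquad f_\tau:=0\quad(\tau\in T),\qquad f_e:=\ell\quad(e\in E).
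$$
The set $K$ is a closed subspace, parametrized by the *free coordinates* $x_o$ and $x_\tau$. Since $f(0)=1$, we have $p\le1$.

**Lemma 3.2.** *Consider a covering problem and a set $J\subseteq I$. Suppose that some $z\in\mathbb R_+^T$ satisfies*
$$\sum_{\tau\in e}z_\tau\ge c(e)\quad\text{for all }e\in E\cap J.\tag{6}$$
*Then $(\mathrm P_J)$ is qualified, and $f_J(x_J)=0$ for some $x\in K$. Moreover, every covering problem has $d=0$, attained at $v=0$.*

**Proof.** The point of $K$ with free coordinates $x_o=1$ and $x_\tau=z_\tau$ has $f_J(x_J)=0$.

Let $(v,\alpha)\in(X_J^*\times\mathbb R)\setminus C_J$. Choose a finite set $D\subseteq T$ that includes $T\cap\operatorname{supp}v$ and every $e\in E\cap\operatorname{supp}v$. The set
$$F:=J\cap\big(\{o\}\cup D\cup\{e\in E:e\subseteq D\}\big)$$
is finite and contains $\operatorname{supp}v$. Since $f_F$ is continuous, $C_F$ is closed by Lemma 2.1. By Lemma 3.1, $(v,\alpha)\notin C_F$. Also $K_F=\{x_F:x\in K\}$, because subspaces of $\mathbb R^F$ are closed. Hence (3) gives $x\in K$ with
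$$\langle v,x\rangle-f_F(x_F)>\alpha.$$

Put $M:=\sum_{\tau\in D}(|x_o|z_\tau+|x_\tau|)$. Define $y\in K$ by the free coordinates
$$y_o:=x_o,\qquad y_\tau:=\begin{cases}x_\tau&\text{if }\tau\in D,\\|x_o|z_\tau+M&\text{if }\tau\notin D.\end{cases}$$
Then $y_F=x_F$. If $e\in E\cap J$ and $e\not\subseteq D$, then
$$\sum_{\tau\in e}y_\tau\ \ge\ |x_o|\sum_{\tau\in e\setminus D}z_\tau+M-\sum_{\tau\in e\cap D}|x_\tau|\ \ge\ |x_o|\sum_{\tau\in e}z_\tau\ \ge\ c(e)x_o,$$
so $f_e(y_e)=0$. The remaining indices in $J\setminus F$ belong to $T$ and carry no cost. Thus $\langle v,y\rangle-f_J(y_J)>\alpha$, and $(v,\alpha)\notin\overline{C_J}$ by (3). This proves that $C_J$ is closed.

For the last assertion, note that $-f^*(0)=\inf_Xf=0$. Given $v\in K^*$, the finite set $J=\operatorname{supp}v$ satisfies (6) with a large constant $z$. Take $x\in K$ with $f_J(x_J)=0$, and extend $x_J$ to a point $y\in X$ with $f(y)=0$. Then $f^*(v)\ge\langle v,y\rangle=\langle v,x\rangle\ge0$. $\square$

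**Definition 3.1.** Let $\kappa$ be an uncountable cardinal. A *$\kappa$-counterexample* is a covering problem with $p=1$ in which (6) has a nonnegative solution whenever $|J|<\kappa$.

By Lemmas 3.1 and 3.2, a $\kappa$-counterexample has duality gap $1$ and its set $C$ is $\kappa$-closed. All its subproblems with $|J|<\kappa$ are qualified and have value $0$. In particular, $|I|\ge\kappa$.

We now encode the existence of a mean in a covering problem. A direct encoding would use arbitrary positive integer coefficients. Infinitely many inequalities would then involve the same few variables, and the set $F$ in the preceding proof would no longer be finite. We avoid this by using $\aleph_1$ copies of each variable, all with coefficient one.

**Theorem 3.2.** *Let $\kappa$ be an uncountable cardinal, $\mathcal N$ a family of subsets of a set $\Omega$, and $G\subseteq\mathbb N^\Omega$. Assume that*

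(i) *no subfamily of $\mathcal N$ of cardinality less than $\kappa$ covers $\Omega$, and*

(ii) *no mean on $\Omega$ that vanishes on $\mathcal N$ integrates $G$.*

*Then there is a $\kappa$-counterexample with $|I|\le\max\{|G|,\aleph_1\}$.*

**Proof.** Call a finite union of members of $\mathcal N$ *negligible*. For $h\in\mathbb N^\Omega$, let $\eta(h)$ be the largest $n\in\mathbb N$ such that $h\ge n$ outside a negligible set. A largest $n$ exists, since otherwise countably many members of $\mathcal N$ would cover $\Omega$.

Put $T:=G\times\omega_1$, and write $g_\tau$ for the first component of $\tau\in T$. Let $E$ consist of all nonempty finite subsets of $T$, and set
$$c(e):=\eta\Big(\sum_{\tau\in e}g_\tau\Big).$$
The resulting covering problem satisfies the stated bound on $|I|$.

Let $|J|<\kappa$. For each $e\in E\cap J$, choose a negligible set outside which $\sum_{\tau\in e}g_\tau\ge c(e)$. Fewer than $\kappa$ members of $\mathcal N$ are involved, so by (i) some $t\in\Omega$ avoids all these sets. Then $z_\tau:=g_\tau(t)$ solves (6).

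It remains to show that $p=1$. Suppose that $x\in K$ and $f(x)<1$. Then $\ell(x_o-1)<\ell(-1)$, so $x_o>0$. Only countably many $e$ have $x_e<0$, and their union $T_0$ is countable. For each $g\in G$, the set $(\{g\}\times\omega_1)\setminus T_0$ is uncountable. Hence there is $b(g)\in\mathbb N$ such that $x_\tau\le b(g)x_o$ for infinitely many $\tau$ in this set.

Let $g_1,\dots,g_n\in G$, with repetitions allowed. We can choose *distinct* $\tau_1,\dots,\tau_n\notin T_0$ with $g_{\tau_j}=g_j$ and $x_{\tau_j}\le b(g_j)x_o$. The set $e=\{\tau_1,\dots,\tau_n\}$ has $x_e\ge0$. Dividing by $x_o$, we obtain
$$\eta(g_1+\dots+g_n)\le b(g_1)+\dots+b(g_n).\tag{7}$$

Next, for $\gamma\in\mathbb R$ and finitely many $g_j\in G$ and $a_j\ge0$, we claim that
$$\gamma+\sum_ja_jg_j\ge0\ \text{ outside a negligible set}\quad\Longrightarrow\quad\gamma+\sum_ja_jb(g_j)\ge0.\tag{8}$$
For an empty sum this holds because $\Omega$ is not negligible. If $a_j=k_j/k$ with positive integers $k_j$ and $k$, the premise gives $\eta(\sum_jk_jg_j)\ge-k\gamma$, and (7) applies. Since $g_j\ge0$, the general case follows by approximating each $a_j$ from above by rationals.

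For a bounded function $h:\Omega\to\mathbb R$, define
$$q(h):=\inf\Big\{\gamma+\sum_ja_jb(g_j):\ h\le\gamma+\sum_ja_jg_j\ \text{ outside a negligible set}\Big\},$$
with $\gamma,a_j,g_j$ as above. We have $q(h)\le\sup h$, and (8) gives $q(h)\ge\inf h$. Thus $q$ is a real valued sublinear functional.

By the Hahn–Banach theorem, there is a linear functional $\varphi\le q$. Since $\varphi(h)\le\sup h$ for all $h$, the formula $m(A):=\varphi(1_A)$ defines a mean. For $N\in\mathcal N$ we have $m(N)\le q(1_N)\le0$. For $g\in G$ and $k\ge1$,
$$\sum_{n=1}^km(\{g\ge n\})=\varphi(\min\{g,k\})\le b(g).$$
So $m$ vanishes on $\mathcal N$ and integrates $G$, contrary to (ii). $\square$

### 3.4. The thresholds

Recall that all problems have nonnegative costs and separable Fréchet factors, and are feasible.

**Theorem 3.3.** *For an uncountable cardinal $\kappa$, the following statements are equivalent.*

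(i) *$\kappa$ is $\omega_1$-strongly compact.*

(ii) *Every problem for which $C$ is $\kappa$-closed is qualified.*

(iii) *Every problem whose subproblems with $|J|<\kappa$ are all qualified is itself qualified.*

(iv) *Every problem whose subproblems with $|J|<\kappa$ are all qualified has zero duality gap.*

(v) *Every problem satisfies $p=p_J$ for some $J$ with $|J|<\kappa$.*

(vi) *There is no $\kappa$-counterexample.*

**Proof.** Theorem 3.1 shows that (i) implies (ii) and (v). Lemma 3.1 gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) holds because qualified problems satisfy strong duality. By Lemma 3.2, each of (iv) and (v) implies (vi).

Suppose that (i) fails. Choose $\Lambda$ such that $\Omega:=\mathcal P_\kappa(\Lambda)$ carries no countably complete fine ultrafilter. Let $G:=\mathbb N^\Omega$, and let $\mathcal N$ consist of the sets
$$N_\lambda:=\{A\in\Omega:\lambda\notin A\},\qquad\lambda\in\Lambda.$$
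If $A\subseteq\Lambda$ and $|A|<\kappa$, the point $A\in\Omega$ lies in no $N_\lambda$ with $\lambda\in A$. So the first assumption of Theorem 3.2 holds.

If a mean vanishing on $\mathcal N$ integrated $G$, Lemma 2.2 would give a countably complete ultrafilter containing no $N_\lambda$. This ultrafilter would be fine, contrary to the choice of $\Lambda$. Hence Theorem 3.2 applies, and (vi) fails. $\square$

The preceding construction may use many more than $\kappa$ variables. The next result attains the least possible size.

**Theorem 3.4.** *Let $\kappa$ be an uncountable nonmeasurable cardinal. There is a $\kappa$-counterexample with $|I|=\kappa$ if one of the following conditions holds.*

(a) *There is no weakly inaccessible cardinal $\le\kappa$.*

(b) *$\kappa=2^\lambda$ for some cardinal $\lambda$.*

(c) *$\kappa$ is a strong limit and is not weakly compact.*

**Proof.** By Lemma A.2, there is a family $G\subseteq\mathbb N^\kappa$ with $|G|\le\kappa$ such that every mean integrating $G$ has a point mass. Apply Theorem 3.2 with $\Omega=\kappa$ and $\mathcal N$ the family of singletons. $\square$

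**Corollary 3.1.** *Let $\kappa$ be an uncountable nonmeasurable cardinal. Assume GCH, or assume that $\kappa$ is a strong limit. Then the following statements are equivalent.*

(i) *$\kappa$ is weakly compact.*

(ii) *Every problem with $|I|=\kappa$ whose subproblems of smaller cardinality are all qualified is itself qualified.*

(iii) *Every such problem has zero duality gap.*

(iv) *There is no $\kappa$-counterexample with $|I|=\kappa$.*

**Proof.** Lemma 3.1 and Theorem 3.1 give (i)$\Rightarrow$(ii), and (ii)$\Rightarrow$(iii)$\Rightarrow$(iv) follows as before. Under GCH, every uncountable cardinal is a strong limit or has the form $2^\lambda$. Hence Theorem 3.4 gives (iv)$\Rightarrow$(i). $\square$

**Remark 3.1.** The gap in a $\kappa$-counterexample remains if we admit multipliers $v\in\mathbb R^I$ of infinite support such that $(v_ix_i)_{i\in I}$ is summable, with sum zero, for every $x\in K$.

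Indeed, such a $v$ has countable support. On $K$, each coordinate is a nonzero integer combination of finitely many free coordinates. Any $\aleph_1$ coordinates can therefore be made nonzero simultaneously, by giving rationally independent values to the free coordinates involved. This rules out an uncountable support.

Now let $J=\operatorname{supp}v$, and take $x\in K$ with $f_J(x_J)=0$. Since $f_i^*(0)=0$ for all $i$, we get $\sum_if_i^*(v_i)\ge\sum_{i\in J}v_ix_i=0$. So the enlarged dual still has value $0$.

We end with an explicit $\aleph_1$-counterexample, based on the pattern used in [20].

**Example 3.1.** Let $T$ be the disjoint union of $\mathbb N$ and $\mathbb N^{\mathbb N}$. Let $E$ consist of the pairs $\{n,h\}$ with $n\in\mathbb N$ and $h\in\mathbb N^{\mathbb N}$, and put $c(\{n,h\}):=h(n)$. In the free coordinates, the problem is
$$\min\ \ell(x_o-1)+\sum_{n,h}\ell\big(x_n+x_h-h(n)x_o\big).$$

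If $x_o\le0$, the first term is at least $1$. If $x_o>0$, choose $h$ with $h(n)x_o\ge x_n+n$ for all $n$. The sum is then at least $\sum_n\ell(x_h-n)=+\infty$. Hence $p=1$.

For countable $J$, let $h_0,h_1,\dots$ be distinct functions including all those that occur in $E\cap J$. Put
$$z_n:=\max_{k\le n}h_k(n),\qquad z_{h_k}:=\max_{n\le k}h_k(n),$$
and $z_h:=0$ for all other $h$. Then $z_n+z_{h_k}\ge h_k(n)$ for all $n,k$, so (6) holds. Thus every countable subproblem is qualified and $C$ is weak\* sequentially closed, while $p=1$ and $d=0$.

## 4. Conclusion

For nonnegative costs and separable Fréchet factors, the constraint qualification of Burachik and Majeed can always be verified on subproblems with fewer than $\kappa$ summands exactly when the uncountable cardinal $\kappa$ is $\omega_1$-strongly compact. The threshold is the same if one asks only for zero duality gap, and the same if one allows only scalar variables, subspace constraints and piecewise linear costs.

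For problems with exactly $\kappa$ variables, Corollary 3.1 gives a complete answer below the first measurable cardinal under GCH. We have not determined all sizes that admit a counterexample when GCH fails, or above the first measurable cardinal.

## Appendix

Call a family $H\subseteq\mathbb N^\Lambda$ *atomizing* if every mean on $\Lambda$ that integrates $H$ has a point mass. By Lemma 2.2, $\mathbb N^\Lambda$ is atomizing when $\Lambda$ is nonmeasurable. For $A\subseteq\Omega$ and $u:A\to\Lambda$, let $H\circ u$ denote the family of functions $h\circ u$, $h\in H$, extended by zero outside $A$.

**Lemma A.1.** *Let $H$ be atomizing, and let $m$ be a mean on $\Omega$ that integrates $H\circ u$. If $A'\subseteq A$ and $m(A')>0$, then $m(A'\cap u^{-1}(\xi))>0$ for some $\xi\in\Lambda$.*

**Proof.** The formula $B\mapsto m(A'\cap u^{-1}(B))/m(A')$ defines a mean on $\Lambda$ that integrates $H$. It therefore has a point mass. $\square$

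**Lemma A.2.** *Under the assumptions of Theorem 3.4, a set of cardinality $\kappa$ carries an atomizing family of cardinality at most $\kappa$.*

**Proof.** Call an infinite cardinal *good* if it has this property. The cardinal $\aleph_0$ is good, since a mean that integrates the identity of $\mathbb N$ gives positive measure to a finite set.

*Step 1. If $\lambda$ is good, so is its successor $\lambda^+$.* We use Ulam's matrix [17]. Let $H$ be atomizing on $\lambda$, with $|H|\le\lambda$. Choose injections $j_\beta:\beta\to\lambda$ for $\beta<\lambda^+$. For $\alpha<\lambda^+$, define
$$u_\alpha(\beta):=j_\beta(\alpha)\quad\text{on}\quad A_\alpha:=\{\beta:\alpha<\beta<\lambda^+\}.$$
Let $G$ be the union of all the families $H\circ j_\beta$ and $H\circ u_\alpha$. Then $|G|\le\lambda^+$.

Suppose that $m$ integrates $G$ and has no point mass. Lemma A.1, applied to the maps $j_\beta$, shows that every proper initial segment is null. Hence $m(A_\alpha)=1$, and the same lemma gives $\xi_\alpha<\lambda$ with $m(u_\alpha^{-1}(\xi_\alpha))>0$. Some $\xi$ equals $\xi_\alpha$ for uncountably many $\alpha$. The sets $u_\alpha^{-1}(\xi)$ are pairwise disjoint, because each $j_\beta$ is injective. This is impossible, since a mean cannot be positive on uncountably many disjoint sets.

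*Step 2. A singular cardinal $\kappa$ is good if every infinite $\lambda<\kappa$ carries an atomizing family of cardinality at most $\kappa$.* Partition $\kappa$ into infinite sets $L_\xi$, $\xi<\theta$, where $\theta<\kappa$ and $|L_\xi|<\kappa$. Let $u:\kappa\to\theta$ equal $\xi$ on $L_\xi$. Take atomizing families $H$ on $\theta$ and $H_\xi$ on $L_\xi$, each of cardinality at most $\kappa$. Let $G$ consist of $H\circ u$ and the zero extensions of the members of all the $H_\xi$. Then $|G|\le\kappa$. By Lemma A.1, a mean integrating $G$ is positive on some $L_\xi$, and then on a point of that set.

Steps 1 and 2 prove case (a) by transfinite induction. Step 2 also proves case (c) for singular $\kappa$, because $|\mathbb N^\lambda|=2^\lambda<\kappa$ for infinite $\lambda<\kappa$.

*Step 3. Case (b).* Let $\Omega:=\{0,1\}^\lambda$. A *node* is a function $\sigma:\xi\to\{0,1\}$ with $\xi<\lambda$, and $[\sigma]$ is the set of its extensions in $\Omega$. For $s\in\Omega$, let $\Delta_s:\Omega\setminus\{s\}\to\lambda$ give the first coordinate at which a point differs from $s$.

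Let $G$ consist of all the families $\mathbb N^\lambda\circ\Delta_s$, together with all functions $\sum_{n\in\mathbb N}k_n1_{[\sigma_n]}$, where $k_n\in\mathbb N$ and the nodes $\sigma_n$ are pairwise incomparable. Then $|G|\le(2^\lambda)^{\aleph_0}=\kappa$.

Suppose that $m$ integrates $G$ and has no point mass. Call $\sigma$ *positive* if $m([\sigma])>0$. By the estimate (2), there is no infinite set of pairwise incomparable positive nodes. Hence some positive node $\sigma$ has no two incomparable positive extensions, for otherwise repeated splitting would produce such a set. Choose $s\in\Omega$ extending all positive extensions of $\sigma$, including $\sigma$ itself.

Lemma A.1, applied to $\Delta_s$ and $[\sigma]\setminus\{s\}$, gives $\xi$ with $m([\sigma]\cap\Delta_s^{-1}(\xi))>0$. Here $\Delta_s^{-1}(\xi)=[\sigma']$ for a node $\sigma'$ that is not an initial segment of $s$. The nodes $\sigma$ and $\sigma'$ are comparable, so $\sigma'$ must be a positive extension of $\sigma$. This contradicts the choice of $s$.

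*Step 4. Case (c) for regular $\kappa$.* There is a tree $\Omega$ of height $\kappa$, with levels of cardinality less than $\kappa$, in which no branch meets every level. Note that $|\Omega|=\kappa$. Let $\Lambda_\alpha$ be the set of nodes of height at most $\alpha$. Define $u_\alpha:\Omega\to\Lambda_\alpha$ to fix $\Lambda_\alpha$ and to send every higher node to its predecessor at level $\alpha$. Since $\kappa$ is a regular strong limit, the union $G$ of the families $\mathbb N^{\Lambda_\alpha}\circ u_\alpha$ has cardinality at most $\kappa$.

Suppose that $m$ integrates $G$ and has no point mass. By Lemma A.1, every level contains a node $t$ with $m(\{s:s\ge t\})>0$. Thus, for some integer $n\ge1$, the set
$$S:=\{t:m(\{s:s\ge t\})\ge1/n\}$$
meets unboundedly many levels. It is closed under predecessors, so it meets every level, and it has at most $n$ nodes on each. An inverse limit of nonempty finite sets is nonempty. Hence $S$ contains a branch meeting every level, a contradiction. $\square$
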